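\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}

\title{Terminal embeddings of $\ell_p$ into normed spaces of\\ polylogarithmic dimension exist exactly for $1<p<\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fix $1<p<\infty$, and let $\eps\in(0,1)$. We show that for every set $X\subset\BR^d$ of $n>1$ points there is a map $f:\BR^d\to\BR^m$, with $m$ polynomial in $\eps^{-1}\log n$, such that
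\[
\forall x\in X\ \forall y\in\BR^d,\quad \|x-y\|_p\le\|f(x)-f(y)\|\le(1+\eps)\|x-y\|_p .
\]
The target norm is $\ell_1$ if $p\le2$, and an $\ell_1$-sum of $\ell_\infty$ norms if $p>2$. Narayanan and Nelson found optimal maps of this kind between Euclidean spaces. For $p\ne2$, the best earlier bound we know of is $m=n^{o(1)}$, and it covers only $y\in X$.

For $p=1$ we prove that no target norm works. There are $n$-point subsets of $\ell_1$ whose embeddings with distortion $D$ into any normed space need dimension $\frac12\exp(\Omega((\log n)^{1/4}/D))$. Failure for $p=\infty$ is a theorem of Matou\v{s}ek. Finally, allowing arbitrary $y$ can be exponentially costly. For the Schatten $p$-norm with $1<p<\infty$ and $p\neq2$, a normed space of polylogarithmic dimension suffices for $y\in X$, while arbitrary $y$ can force dimension $\Omega(n)$ once $\eps$ is small in terms of $p$.
\end{abstract}

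\section{Introduction}\label{sec:intro}
Many algorithms on vectors run faster and use less memory when the vectors have few coordinates. {\it Dimensionality reduction} exploits this by moving the input into a normed space of small dimension while nearly preserving its distances. A map has {\it distortion} at most $D$ if, after rescaling, it multiplies every distance by a factor in $[1,D]$. The basic theorem concerns the Euclidean norm.

\begin{lemma}[\cite{JohnsonL84}]\label{lem:jl}
For $\eps\in(0,1)$ and $n>1$, every $n$-point subset of a Hilbert space embeds into $\ell_2^m$ with distortion $1+\eps$, where $m=O(\eps^{-2}\log n)$.
\end{lemma}

The optimal order of $m$ is now known \cite{LarsenN17,Jain26}. In search problems one also needs the distances from the data set $X$ to queries that arrive later. Following Elkin, Filtser and Neiman \cite{ElkinFN17}, a map defined on the whole space is a {\it terminal embedding} for $X$ with distortion $D$ if the distortion bound holds for every pair having at least one point in $X$. The points of $X$ are called terminals. Improving on \cite{ElkinFN17,MahabadiMMR18}, Narayanan and Nelson \cite{NarayananN19} showed that Euclidean space has terminal embeddings with the distortion and dimension of Lemma~\ref{lem:jl}. Later papers studied fast evaluation \cite{CherapanamjeriN21}, continuity \cite{BrugiapagliaCHI24} and curves \cite{MunteanuRSS26}, all in Euclidean space. The extension of \cite{ElkinFN17} applies to every $\ell_p$, but an example in \cite{NarayananN19} shows that it can lose a constant factor even when it starts from an isometry.

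For $p\ne2$, even the distances within $X$ are hard to preserve. Subsets of $\ell_1$ may need dimension $n^{\Omega(1/D^2)}$ if the target is $\ell_1$ \cite{BrinkmanC05} or a subspace of the trace class \cite{NaorPS20}. For $1<p<\infty$ and fixed $D>1$, a recent preprint \cite{OpenAI26} embeds $n$ points of $\ell_p$ into $\ell_p^m$ with $m=n^{o(1)}$; see \cite{NaorR26} for recent impossibility results. Logarithmic size is available for $p\le2$ if one estimates distances by a median in place of a norm \cite{Indyk06}, or preserves only a bounded range of distances \cite{BartalG16}.

One may also allow the target to be any normed space. This version goes back to \cite{JohnsonL84} and is a main subject of Naor's survey \cite{Naor18}. Subsets of $\ell_\infty$ then still need dimension $n^{\Omega(1/D)}$ \cite{Matousek96}. As far as we know, it was open for every $p\in[1,\infty)\setminus\{2\}$ whether polylogarithmic dimension suffices for constant distortion. We settle this question for all such $p$, and our positive answer holds for terminal embeddings.

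Write $p'=p/(p-1)$. Let $\ell_1^a(\ell_\infty^b)$ be the space of $a\times b$ arrays with norm $\sum_i\max_j|z_{ij}|$. Logarithms are in base $2$, and $O_p$ hides constants depending only on $p$.

\begin{theorem}\label{thm:main}
Let $1<p<\infty$ and $\eps\in(0,1)$, and let $X\subset\BR^d$ have $n>1$ points. Put $L=\eps^{-(p+4)}\log n$. There is a map $f:\BR^d\to\ell_1^a(\ell_\infty^b)$ with $a=O_p(L^{p+p'+1})$ and $b=O_p(L^{2p})$ such that
\[
\forall x\in X\ \forall y\in\BR^d,\quad \|x-y\|_p\le\|f(x)-f(y)\|\le(1+\eps)\|x-y\|_p .
\]
If $p\le2$, the target may be taken to be $\ell_1^a$ with $a=O_p(L^{p'+1})$.
\end{theorem}

At $p=1$ the statement fails, even without queries and even if the norm is tailored to $X$.

\begin{theorem}\label{thm:l1}
There is a constant $c>0$ such that for every $n>1$ some $n$-point set $X\subset\ell_1$ has the following property. If $X$ embeds with distortion $D$ into a real normed space of dimension $m$, then
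\[
D\log(2m)\ge c(\log n)^{1/4}.
\]
\end{theorem}

In particular, polylogarithmic dimension forces distortion $\Omega((\log n)^{1/4}/\log\log n)$. Our passage from ordinary to terminal embeddings works for any target space. Combined with \cite{OpenAI26}, it therefore also gives a result in which the norm is unchanged.

\begin{corollary}\label{cor:same}
For fixed $1<p<\infty$ and fixed $\eps>0$, every $n$-point subset of $\ell_p^d$ has a terminal embedding into $\ell_p^m$ with distortion $1+\eps$ and $m=n^{o(1)}$.
\end{corollary}

These results and \cite{NarayananN19} might suggest that the terminal guarantee is always cheap. Our last theorem shows that it is not. Let $S_p^d$ be the space of real $d\times d$ matrices, normed by the $\ell_p$ norm of the singular values.

\begin{theorem}\label{thm:schatten}
Let $1<p<\infty$ with $p\ne2$, and let $n>1$.
\begin{enumerate}
\item For $\eps\in(0,1)$, every $n$-point subset of $S_p^d$ embeds with distortion $1+\eps$ into a normed space, depending on the subset, of dimension $O_p((\eps^{-1}\log n)^{\max(p,p')}\log n)$.
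\item Let $d=2^{n+1}$ and $\Delta=2^{|1/2-1/p|}$. There are $n$ terminals in $S_p^d$ for which every terminal embedding into a normed space with distortion $D<\Delta$ has dimension at least $n/\log(1+\frac{4}{\Delta-D})$.
\end{enumerate}
\end{theorem}

We do not claim that any of our exponents are optimal, and for $p=2$ the bound of \cite{NarayananN19} is much better. Theorem~\ref{thm:main} is an existence statement; Section~\ref{sec:eval} says what it provides computationally.

\begin{remark}
For $p\ne2$, the map in Theorem~\ref{thm:main} cannot in general agree with a linear map even on $X$. On certain $n$-point subsets of $\ell_p$, all linear maps into Hilbert space have distortion $\Omega(n^{|1/p-1/2|})$ \cite{LeeMN05}. By John's theorem, a linear map with constant distortion into any normed space then needs polynomial dimension.
\end{remark}

\subsection{Overview of approach}\label{sec:approach}
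The analysis in \cite{NarayananN19} centers on the normalized differences of the terminals, and on additive errors that survive convex combinations of them. We use the same objects, but we act on them nonlinearly.

\begin{defn}
Let $(X,\rho)$ be a finite metric space, and let $E$ be its set of ordered pairs of distinct points. The {\it gradient} of a map $F$ from $X$ to a vector space is the function on $E$ given by $\nabla F(x,y)=(F(x)-F(y))/\rho(x,y)$.
\end{defn}

Classical random linear maps preserve the $\ell_p$ norm in expectation \cite{Indyk06,Andoni17}. Their gradients have heavy tails, so a few independent samples do not suffice. We truncate the gradient separately on each pair. The result is bounded, but it is no longer a gradient. We repair it by summing it along the paths of a random tree and averaging over the tree. This multiplies the truncation error by $O(\log n)$. For $p>1$ the truncation error decays as a power of the threshold, so a polylogarithmic threshold absorbs the loss.

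The tree operator is familiar from transportation norms and oblivious routing \cite{Charikar02,Racke08}. To our recollection, the idea of truncating increments and projecting back onto gradients also appears in \cite{OpenAI26}, with an electrical projection. Changing the target norm is what gives the power decay here.

To handle queries, we show that they have essentially only $n^{\mathrm{poly}(1/\eps)}$ different vectors of distances to $X$. We add one representative for each to $X$. The count comes from approximating $\|x-y\|_p^p$ by an inner product, which is possible because only coordinates of comparable magnitude interact. A related phenomenon is the low communication complexity of the pairing between $\ell_p$ and $\ell_{p'}$ \cite{AndoniBF23}.

For $p=1$, our points are the cells of a periodic hyperplane arrangement whose normals are sign vectors. We smooth a given embedding and differentiate it, in the spirit of \cite{Bourgain87}. Distant cells force the derivative to be large. Adjacent cells force it to be the Rademacher projection of a bounded function. A theorem of Pisier says that both can happen only in high dimension.

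\section{Preliminaries}
We use two known theorems. The first is the tree embedding of \cite{FakcharoenpholRT04}, with its Steiner vertices removed by \cite{Gupta01}.

\begin{theorem}\label{thm:frt}
For every metric space $(X,\rho)$ with $n>1$ points there is a random tree $\mathcal T$ with vertex set $X$ such that, when each edge $\{x,x'\}$ has length $\rho(x,x')$, the path metric satisfies $\BE\rho_{\mathcal T}(x,y)\le\Lambda\rho(x,y)$ for all $x,y\in X$. Here $\Lambda=C\log n$ for a universal constant $C\ge1$.
\end{theorem}

The second is Pisier's bound on the Rademacher projection, combined with John's theorem \cite[Chapters 2 and 3]{Pisier89}.

\begin{theorem}\label{thm:pisier}
There is a universal constant $C$ with the following property. Let $Y$ be a real normed space of dimension $m$, let $g:\{-1,1\}^k\to Y$, and let $u,v$ be independent and uniform in $\{-1,1\}^k$. Then
\[
\Big(\BE_u\big\|\BE_v[\langle u,v\rangle g(v)]\big\|^2\Big)^{1/2}\le C\log(2m)\,\big(\BE_v\|g(v)\|^2\big)^{1/2}.
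\]
\end{theorem}

We also need the following standard facts about stable and exponential random variables.

\begin{proposition}\label{prop:stable}
Let $u\in\BR^d$ satisfy $\|u\|_p=1$.
\begin{enumerate}
\item Let $1<p\le2$, and let $Z_1,\dots,Z_d$ be i.i.d.\ symmetric $p$-stable variables with $\BE|Z_1|=1$. Then $\sum_iu_iZ_i$ has the law of $Z_1$, and $\BP(|Z_1|>t)=O_p(t^{-p})$.
\item Let $1<p<\infty$, and let $\xi_1,\dots,\xi_d$ be independent exponential variables of mean $1$. Put $V_i=\xi_i^{-1/p}/\BE\xi_1^{-1/p}$. Then $\BE\max_i|u_i|V_i=1$ and $\BP(|u_i|V_i>t)\le|u_i|^pt^{-p}$.
\end{enumerate}
\end{proposition}

The second item holds because $\min_i\xi_i/|u_i|^p$ is exponential of mean $1$, and $1\le\BE\xi_1^{-1/p}<\infty$. Finally, if $V\ge0$ satisfies $\BP(V>t)\le At^{-p}$ for all $t>0$, where $p>1$, then integrating the tail gives
\begin{equation}\label{eq:tail}
\BE\big[V\mathbf 1_{V>s}\big]\le p'As^{1-p}\qquad(s>0).
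\end{equation}

\section{Construction of the Terminal Embedding}

\subsection{Dimensionality Reduction for Finite Subsets of $\ell_p$}
We begin with the operator that turns an arbitrary function on pairs into a gradient.

\begin{lemma}\label{lem:repair}
Let $(X,\rho)$ have $n>1$ points. There is a matrix $P\in\BR^{E\times E}$ with $\sum_{e'}|P_{e,e'}|\le\Lambda$ for every $e$, such that for every real vector space $W$ and every $g:E\to W$:
\begin{enumerate}
\item $Pg$ is the gradient of a map from $X$ to $W$;
\item if $g$ is a gradient, then $Pg=g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Root the tree $\mathcal T$ of Theorem~\ref{thm:frt} at a fixed point $o$, and regard each edge as the ordered pair (child, parent). Let $F_{\mathcal T}(x)$ be the sum of $\rho(e')g(e')$ over the edges $e'$ on the path from $x$ to $o$. Define $Pg=\nabla(\BE F_{\mathcal T})$, which is a gradient.

The difference $F_{\mathcal T}(x)-F_{\mathcal T}(y)$ is a sum of terms $\pm\rho(e')g(e')$ over the path from $x$ to $y$. Hence $P$ is given by a scalar matrix that does not depend on $g$ or $W$, and its row $(x,y)$ has $\ell_1$ norm at most $\BE\rho_{\mathcal T}(x,y)/\rho(x,y)\le\Lambda$. If $g=\nabla G$, the sums telescope to $F_{\mathcal T}=G-G(o)$, so $Pg=g$.
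\end{proof}

The matrix $P$ is deterministic. Suppose $W$ is normed, $g$ is a random gradient, and $g':E\to W$ is any random function. Then $Pg'-g=P(g'-g)$, so for every $e\in E$,
\begin{equation}\label{eq:repair}
\BE\|(Pg')(e)-g(e)\|\le\Lambda\max_{e'\in E}\BE\|g'(e')-g(e')\| .
\end{equation}
Note that the maximum is outside the expectation.

For $p>2$ we will also hash coordinates. Assign the indices $1,\dots,d$ independently and uniformly to $b$ buckets, and let $H:\BR^d\to\BR^b$ add up the coordinates in each bucket.

\begin{lemma}\label{lem:hash}
For every $w\in\BR^d$, we have $\BE\big|\|Hw\|_\infty-\|w\|_\infty\big|\le\|w\|_1/\sqrt b$.
\end{lemma}

\begin{proof}
Let $s_j$ and $\mu_j$ be the sum and the maximum of $|w_i|$ over the $j$th bucket $B_j$, both zero if it is empty. Then $\big||(Hw)_j|-\mu_j\big|\le s_j-\mu_j$ and $\|w\|_\infty=\max_j\mu_j$. Moreover,
\[
(s_j-\mu_j)^2\le s_j^2-\mu_js_j\le s_j^2-\sum_{i\in B_j}w_i^2=\sum_{\substack{i,i'\in B_j\\ i\ne i'}}|w_i||w_{i'}| .
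\]
Two distinct indices share a bucket with probability $1/b$. Summing over $j$ therefore gives $\BE\max_j(s_j-\mu_j)^2\le\|w\|_1^2/b$, and the lemma follows by Cauchy--Schwarz.
\end{proof}

\begin{theorem}\label{thm:finite}
Let $1<p<\infty$, $\eps\in(0,1)$ and $n>1$, and put $L_0=\eps^{-1}\log n$. Every $n$-point set $X\subset\ell_p^d$ embeds with distortion $1+\eps$ into $\ell_1^a(\ell_\infty^b)$, where $a=O_p(L_0^{p+p'+1})$ and $b=O_p(L_0^{2p})$. If $p\le2$, one may take $b=1$ and $a=O_p(L_0^{p'+1})$.
\end{theorem}

\begin{proof}
It suffices to obtain distortion $1+O_p(\eps)$ when $\eps$ is small in terms of $p$. Set
\[
\tau=\eps/\Lambda,\qquad T=\tau^{-1/(p-1)},\qquad u_e=\frac{x-y}{\|x-y\|_p}\quad\text{for }e=(x,y)\in E .
\]
Thus $T^{1-p}=\tau$ and $\Lambda T=\eps\tau^{-p'}$. We will find a number $K$ and a random map $F:X\to\ell_\infty^b$ such that, for every $e\in E$,
\begin{equation}\label{eq:goal}
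\|\nabla F(e)\|_\infty\le K\ \text{ always},\qquad \big|\BE\|\nabla F(e)\|_\infty-1\big|=O_p(\eps).
\end{equation}
This is enough. Take $a=O(K\eps^{-2}\log n)$ independent copies and map $x$ to $\frac1a(F_1(x),\dots,F_a(x))$. The factor by which the distance of a pair changes is an average of $a$ independent variables in $[0,K]$, each of mean $1\pm O_p(\eps)$. By the multiplicative Chernoff bound and a union bound, with positive probability all these averages are $1\pm O_p(\eps)$.

\medskip\noindent{\it The case $p\le2$.}
Let $g(e)=\langle Z,u_e\rangle$, with $Z$ as in Proposition~\ref{prop:stable}. This is the gradient of $x\mapsto\langle Z,x\rangle$. Let $g'(e)=g(e)$ if $|g(e)|\le T$, and $g'(e)=0$ otherwise. By \eqref{eq:tail}, $\BE|g(e)-g'(e)|=O_p(\tau)$.

Choose $F:X\to\BR$ with $\nabla F=Pg'$. Then $|\nabla F(e)|\le\Lambda T$. Since $\BE|g(e)|=1$, inequality \eqref{eq:repair} gives \eqref{eq:goal} with $b=1$ and $K=\eps\tau^{-p'}$. Hence $a=O_p(L_0^{p'+1})$.

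\medskip\noindent{\it General $p$.}
Define $g(e)\in\BR^d$ by $g(e)_i=V_i(u_e)_i$. This is again the gradient of a random linear map. Proposition~\ref{prop:stable} gives $\BE\|g(e)\|_\infty=1$ and $\BP(\|g(e)\|_\infty>t)\le t^{-p}$. Obtain $h(e)$ from $g(e)$ by zeroing the entries of absolute value at most $\tau$. Applying \eqref{eq:tail} to each coordinate and summing,
\[
\BE\|h(e)\|_1\le p'\tau^{1-p}.
\]
Let $R=T\tau^{-p}$. Put $g'(e)=h(e)$ if $\|h(e)\|_1\le R$, and $g'(e)=0$ otherwise. By Markov's inequality the second case has probability at most $p'\tau/T$. In that case we split according to whether $\|g(e)\|_\infty$ exceeds $T$, and get
\[
\BE\|g(e)-g'(e)\|_\infty\le\tau+p'T^{1-p}+T\cdot\frac{p'\tau}{T}\le3p'\tau .
\]
Write $w=(Pg')(e)$. From \eqref{eq:repair} and the bound on the rows of $P$,
\[
\big|\BE\|w\|_\infty-1\big|\le3p'\eps,\qquad \BE\|w\|_1\le p'\eps\tau^{-p},\qquad \|w\|_1\le\Lambda R .
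\]
Now take $H$ independent of the $V_i$, with $b=\lceil\tau^{-2p}\rceil$. Since $H$ is linear, $e\mapsto H((Pg')(e))$ is the gradient of a map $F:X\to\BR^b$. Lemma~\ref{lem:hash} gives $|\BE\|Hw\|_\infty-1|\le4p'\eps$, and $\|Hw\|_\infty\le\|w\|_1\le\Lambda R$. So \eqref{eq:goal} holds with $K=\eps\tau^{-p-p'}$, and $a=O_p(L_0^{p+p'+1})$.
\end{proof}

\subsection{Completion of the Terminal Embedding}\label{sec:complete}
In this subsection $1\le p<\infty$, and $\delta\in(0,1/2)$ is sufficiently small in terms of $p$. We first approximate $p$th powers of distances by inner products.

\begin{lemma}\label{lem:features}
There are maps $\Phi,\Psi$ from $\BR^d$ to a Hilbert space such that, for all $x,y\in\BR^d$, we have $\|\Phi(y)\|^2\le\|y\|_p^p$, $\ \|\Psi(x)\|^2\le O_p(\delta^{-p-1})\|x\|_p^p$, and
\[
\Big|\|y-x\|_p^p-\|y\|_p^p-\|x\|_p^p-\langle\Phi(y),\Psi(x)\rangle\Big|\le O_p(\delta)\big(\|x\|_p^p+\|y\|_p^p\big).
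\]
\end{lemma}

\begin{proof}
All three inequalities add over coordinates, so by taking direct sums we may assume $d=1$. Let $\kappa(s,t)=|s-t|^p-|s|^p-|t|^p$. The mean value theorem gives
\begin{equation}\label{eq:kappa}
|\kappa(s,t)|\le O_p(1)\min(|s|,|t|)\max(|s|,|t|)^{p-1}.
\end{equation}
Let $\Gamma=\{\pm(1+\delta)^j:j\in\BZ\}$, and let $(\mathbf e_\gamma)_{\gamma\in\Gamma}$ be orthonormal. For $s\ne0$, let $\bar s\in\Gamma$ have the sign of $s$ and satisfy $|\bar s|\le|s|<(1+\delta)|\bar s|$. Put $\Phi(0)=\Psi(0)=0$, and otherwise
\[
\Phi(s)=|\bar s|^{p/2}\mathbf e_{\bar s},\qquad
\Psi(t)=\sum_{\gamma\in\Gamma:\ \delta|t|\le|\gamma|\le|t|/\delta}\frac{\kappa(\gamma,t)}{|\gamma|^{p/2}}\,\mathbf e_\gamma .
\]
The bound on $\Phi$ is immediate. The sum defining $\Psi(t)$ has $O(\delta^{-2})$ terms. For one such term, let $\lambda\in[1,1/\delta]$ be the ratio of the larger of $|\gamma|,|t|$ to the smaller. By \eqref{eq:kappa}, its squared coefficient is at most $O_p(\lambda^{p-2})|t|^p\le O_p(\delta^{1-p})|t|^p$. This proves the bound on $\Psi$.

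The last inequality is trivial if $st=0$, so assume $st\ne0$. If $\bar s$ occurs in the sum, the inner product is $\kappa(\bar s,t)$, which differs from $\kappa(s,t)$ by at most $O_p(\delta)|s|(|s|+|t|)^{p-1}$. Otherwise the inner product is zero and $\min(|s|,|t|)\le2\delta\max(|s|,|t|)$, so \eqref{eq:kappa} applies.
\end{proof}

The next lemma is the usual perceptron argument.

\begin{lemma}\label{lem:greedy}
Let $v_1,\dots,v_n$ lie in the unit ball of a Hilbert space, and let $\eta\in(0,1)$. There is a set $\mathcal N$ of at most $(2n+1)^{1/\eta^2}$ vectors such that every $w$ in the unit ball has some $h\in\mathcal N$ with $\max_i|\langle w-h,v_i\rangle|\le\eta$.
\end{lemma}

\begin{proof}
Let $\mathcal N$ consist of the sums of at most $1/\eta^2$ vectors of the form $\pm\eta v_i$. Given $w$, start from $h=0$. While $\sigma\langle w-h,v_i\rangle>\eta$ for some index $i$ and sign $\sigma$, add $\sigma\eta v_i$ to $h$. Each step lowers $\|w-h\|^2$ by more than $\eta^2$, so there are at most $1/\eta^2$ steps.
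\end{proof}

For a normed space $W$ and $1\le q<\infty$, write $W\oplus_q\BR$ for $W\times\BR$ with the norm $(\|w\|^q+|t|^q)^{1/q}$.

\begin{lemma}\label{lem:reduction}
Let $X\subset\ell_p^d$ have $n>1$ points. There is a set $X'$ with $X\subset X'\subset\ell_p^d$ and $\log|X'|=O(\delta^{-(p+3)}\log n)$ that has the following property. If $X'$ embeds into a normed space $W$ with distortion $1+\delta$, then for every $1\le q<\infty$ the set $X$ has a terminal embedding into $W\oplus_q\BR$ with distortion $1+O_p(\delta)$.
\end{lemma}

\begin{proof}
For each $y\notin X$, fix a nearest terminal $x_0=x_0(y)$ and let $r=\|y-x_0\|_p$. Call $y$ {\it active} if $\delta r\le\|x-x_0\|_p\le r/\delta$ for some $x\in X$.

We assign a {\it type} to each active $y$. Let $\bar r$ be the smallest integer power of $1+\delta$ that is at least $r$. Let $\eta=\delta^{(p+3)/2}$. Apply Lemma~\ref{lem:greedy} to the vectors $\Psi(x-x_0)$, $x\in X$, after scaling the nonzero ones to unit length. The resulting set $\mathcal N$ depends on $y$ only through $x_0$. Let $h\in\mathcal N$ be the vector it provides for $w=\bar r^{-p/2}\Phi(y-x_0)$, which has norm at most $1$. The type of $y$ is $(x_0,\bar r,h)$.

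Because $y$ is active, $\bar r$ is within a factor $2/\delta$ of the distance from $x_0$ to another terminal. So the number of types is at most $O(n^2\delta^{-2})(2n+1)^{\delta^{-(p+3)}}$. Let $X'$ consist of $X$ and one active point of each type that occurs. It has the stated size.

For $x\in X$, the number
\[
N(x)=\bar r^{\,p}+\|x-x_0\|_p^p+\bar r^{\,p/2}\langle h,\Psi(x-x_0)\rangle
\]
depends only on $x$ and the type of $y$. Put $s=\|x-x_0\|_p$. We have $\bar r^{\,p}-r^p\le O_p(\delta)r^p$, and the choice of $h$ gives
\[
\big|\langle\bar r^{\,p/2}h-\Phi(y-x_0),\Psi(x-x_0)\rangle\big|\le\eta\,\bar r^{\,p/2}\,O_p(\delta^{-(p+1)/2})\,s^{p/2}\le O_p(\delta)(r^p+s^p).
\]
Together with Lemma~\ref{lem:features}, applied to $y-x_0$ and $x-x_0$, this yields
\[
\big|N(x)-\|y-x\|_p^p\big|\le O_p(\delta)(r^p+s^p).
\]
Since $x_0$ is a nearest terminal, $r\le\|y-x\|_p$ and $s\le2\|y-x\|_p$. Hence $N(x)=(1\pm O_p(\delta))\|y-x\|_p^p$. It follows that two points of the same type have the same distance to each terminal, up to a factor $1\pm O_p(\delta)$.

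Now let $F:X'\to W$ multiply all distances by factors in $[1,1+\delta]$. Define
\[
f(y)=\begin{cases}
(F(y),0)&\text{if }y\in X,\\
(F(y'),0)&\text{if $y$ is active and $y'\in X'$ represents its type},\\
(F(x_0),r)&\text{otherwise}.
\end{cases}
\]
The third line is the extension of \cite{ElkinFN17}. In the first two cases we have already shown that $\|f(y)-f(x)\|=(1\pm O_p(\delta))\|y-x\|_p$ for every $x\in X$. In the third case, every $x\in X$ satisfies $\min(r,s)\le\delta\max(r,s)$. Then both $\|y-x\|_p$ and $\|f(y)-f(x)\|$ equal $(1\pm O(\delta))\max(r,s)$. Rescaling $f$ finishes the proof.
\end{proof}

We can now assemble the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta$ be $\eps$ times a small constant depending on $p$, and take $X'$ from Lemma~\ref{lem:reduction}. Then $\delta^{-1}\log|X'|=O_p(L)$. Embed $X'$ with distortion $1+\delta$ by Theorem~\ref{thm:finite}, and apply Lemma~\ref{lem:reduction} with $q=1$. The space $\ell_1^a(\ell_\infty^b)\oplus_1\BR$ is isometric to a subspace of $\ell_1^{a+1}(\ell_\infty^b)$.
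\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:same}]
With the same $\delta$, the set $X'$ has size $n^{O(1)}$, because $p$ and $\eps$ are fixed. The theorem of \cite{OpenAI26} states that, for fixed $1<p<\infty$ and $D>1$, every $N$-point subset of $L_p$ embeds with distortion $D$ into $\ell_p^m$ with $m=N^{o(1)}$. Apply it to $X'$ with $D=1+\delta$, and use Lemma~\ref{lem:reduction} with $q=p$.
\end{proof}

No other proof in this paper uses \cite{OpenAI26}.

\subsection{Evaluating the Terminal Embedding}\label{sec:eval}
Suppose that we store $X$, the values of $F$ on $X$, and a table holding $F(y')$ for each type. For fixed $p$ and $\eps$, the table has polynomially many entries. To evaluate $f(y)$, we find a nearest terminal, run at most $\delta^{-(p+3)}$ steps of the loop in Lemma~\ref{lem:greedy}, and make one lookup. This uses no randomness and is correct for every $y$. We have not given an efficient procedure for choosing the representatives.

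\section{Impossibility for Subsets of $\ell_1$}

\subsection{The Point Set}
Let $k\ge2$ and $M=32k$. Let $Q=\{-1,1\}^k$ and $Q_+=\{v\in Q:v_1=1\}$, and put $N=|Q_+|=2^{k-1}$. Consider the hyperplanes
\[
\{z\in\BR^k:\langle z,v\rangle=j\},\qquad v\in Q_+,\ j\in\BZ .
\]
They are distinct, and they cut $\BR^k$ into bounded open polytopes, which we call cells. For $z$ in a cell, define
\[
\Theta(z)=\big(\lfloor\langle z,v\rangle\rfloor\bmod M\big)_{v\in Q_+}\in(\BZ/M\BZ)^{Q_+}.
\]
The map $\Theta$ is constant on cells and is $M\BZ^k$-periodic. Let $X_k$ be its image, with the metric
\[
\rho(\alpha,\beta)=\frac1N\sum_{v\in Q_+}\mathrm{dist}(\alpha_v,\beta_v),
\]
where $\mathrm{dist}$ is the path metric of the cycle $\BZ/M\BZ$.

\begin{lemma}\label{lem:size}
The space $X_k$ is isometric to a subset of $\ell_1$, and $|X_k|\le2^{5k^2}$.
\end{lemma}

\begin{proof}
The distance between two vertices of an even cycle is the number of partitions into two half-cycles that separate them. So the cycle, and hence $X_k$, embeds isometrically into $\ell_1$.

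By periodicity, each value of $\Theta$ is attained in $(0,M)^k$. At most $J=N(kM+1)$ hyperplanes meet this box, and they cut it into at most $\sum_{i\le k}\binom Ji\le(J+1)^k$ regions. Finally, $J+1\le2^{5k}$ for $k\ge2$.
\end{proof}

\subsection{Smoothing an Embedding}
Let $Y$ be a real normed space of dimension $m$, and suppose $F:X_k\to Y$ satisfies
\[
\rho(\alpha,\beta)\le\|F(\alpha)-F(\beta)\|\le D\rho(\alpha,\beta)\qquad(\alpha,\beta\in X_k).
\]
Put $G=F\circ\Theta$, which is bounded and defined almost everywhere. Let $\xi$ be a centered Gaussian vector in $\BR^k$ with covariance $I/k$ and density $\gamma$. Then $\langle\xi,v\rangle$ is standard normal for every $v\in Q$. Define the smooth, $M\BZ^k$-periodic function $\widetilde G(z)=\BE\, G(z+\xi)$.

We first show that its directional derivatives are large on average.

\begin{lemma}\label{lem:large}
If $D\le\sqrt k$, there is $z\in\BR^k$ with $\BE_{u\in Q}\|\partial_u\widetilde G(z)\|\ge\sqrt k/4$.
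\end{lemma}

\begin{proof}
Let $z$ lie in a cell. Since $|\lfloor s\rfloor-\lfloor t\rfloor|\le|s-t|+1$,
\[
\|\widetilde G(z)-G(z)\|\le D\,\BE_{v\in Q_+}\BE_\xi\big(|\langle\xi,v\rangle|+1\big)\le2D\le2\sqrt k .
\]
Fix $u\in Q$. Each number $16\langle u,v\rangle$ is an integer of absolute value at most $M/2$. Therefore $z+16u$ also lies in a cell, and
\[
\|G(z+16u)-G(z)\|\ge\rho\big(\Theta(z+16u),\Theta(z)\big)=16\,\BE_{v\in Q}|\langle u,v\rangle|\ge8\sqrt k .
\]
The last step is Khintchine's inequality $\BE_v|\langle u,v\rangle|\ge\sqrt{k/3}$. Combining the two displays,
\[
\int_0^{16}\|\partial_u\widetilde G(z+tu)\|\,dt\ge\|\widetilde G(z+16u)-\widetilde G(z)\|\ge4\sqrt k .
\]
Average over $z\in[0,M]^k$. By periodicity, $\BE_z\|\partial_u\widetilde G(z)\|\ge\sqrt k/4$. Averaging over $u$ gives the lemma.
\end{proof}

Next we use the upper bound on $F$ for adjacent cells.

\begin{lemma}\label{lem:rad}
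For every $z\in\BR^k$ there is $g:Q\to Y$ with $\max_v\|g(v)\|\le2D$ such that
\[
\partial_u\widetilde G(z)=\BE_{v\in Q}[\langle u,v\rangle g(v)]\qquad\text{for all }u\in\BR^k.
\]
\end{lemma}

\begin{proof}
Call the $(k-1)$-dimensional faces of the arrangement {\it walls}. Each wall $A$ is orthogonal to exactly one $v\in Q_+$ and separates two cells. Let $J_A\in Y$ be the change in $G$ upon crossing $A$ in the direction $v$. Such a crossing changes one coordinate of $\Theta$ by one step, so $\|J_A\|\le D/N$.

Write $G_C$ for the value of $G$ on a cell $C$. Then
\[
\partial_u\widetilde G(z)=-\sum_CG_C\int_C(\partial_u\gamma)(w-z)\,dw .
\]
Apply the divergence theorem in each cell, and combine the two contributions of each wall. All sums converge absolutely, because the arrangement is periodic and $\gamma$ is Gaussian. With $\sigma$ denoting surface measure, we obtain
\[
\partial_u\widetilde G(z)=\frac1N\sum_{v\in Q_+}\langle u,v\rangle g(v),
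\qquad
g(v)=N\sum_{A\perp v}J_A\cdot\frac1{\sqrt k}\int_A\gamma(w-z)\,d\sigma(w).
\]
The integral of $\gamma(w-z)/\sqrt k$ over the hyperplane $\langle w,v\rangle=j$ is the density of $\langle z+\xi,v\rangle$ at $j$. This equals $\varphi(j-\langle z,v\rangle)$, where $\varphi$ is the standard normal density. Since $\varphi$ is unimodal,
\[
\|g(v)\|\le D\sum_{j\in\BZ}\varphi(j-\langle z,v\rangle)\le D(1+\varphi(0))\le2D .
\]
Extend $g$ to $Q$ by $g(-v)=-g(v)$. The average of $\langle u,v\rangle g(v)$ over $Q$ then equals its average over $Q_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l1}]
By decreasing $c$ we may assume $n\ge2^{20}$. Let $k=\lfloor\sqrt{(\log n)/5}\rfloor$. By Lemma~\ref{lem:size}, some $n$-point set $X\subset\ell_1$ contains an isometric copy of $X_k$. Suppose $X$ embeds with distortion $D$ into a normed space of dimension $m$.

If $D>\sqrt k$, the claim holds because $\log(2m)\ge1$. Otherwise, take $z$ from Lemma~\ref{lem:large} and $g$ from Lemma~\ref{lem:rad}. Theorem~\ref{thm:pisier} gives
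\[
\frac{\sqrt k}4\le\BE_u\big\|\BE_v[\langle u,v\rangle g(v)]\big\|\le2CD\log(2m).
\]
Since $\sqrt k=\Omega((\log n)^{1/4})$, the theorem follows.
\end{proof}

\section{Separating Terminal from Ordinary Embeddings}
The upper bound for Schatten norms applies Lemma~\ref{lem:repair} to a low-rank approximation of the duality pairing. We obtain this approximation by the standard splitting of an analytic function on a strip, as in the theory of $\theta$-Hilbertian spaces \cite{Pisier10}.

\begin{proof}[Proof of Theorem~\ref{thm:schatten}, part 1]
Let $X\subset S_p^d$ have $n$ points. It suffices to obtain distortion $1+O(\eps)$ for $\eps\le1/4$. Put $\tau=\eps/\Lambda$, and write $[A,B]=\sum_{i,j}A_{ij}B_{ij}$ for the bilinear pairing of matrices. For $e=(x,y)\in E$, let $u_e=(x-y)/\|x-y\|_{S_p}$. Choose a unit vector $\phi_e\in S_{p'}^d$ with $[\phi_e,u_e]=1$.

Let $q=\min(p,p')$, $q'=\max(p,p')$ and $\theta=2/q'\in(0,1)$. Of the two families $(u_e)$ and $(\phi_e)$, one lies on the unit sphere of $S_q^d$ and the other on that of $S_{q'}^d$. For complex $z$, define $u_e(z)$ and $\phi_e(z)$ by keeping the singular vectors and raising the nonzero singular values to a power. The power is $q(1-z/2)$ for the family in $S_q^d$, and $q'z/2$ for the family in $S_{q'}^d$.

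These functions are analytic and bounded on the strip $0\le\mathrm{Re}\,z\le1$, and at $z=\theta$ they equal the original matrices. On the line $\mathrm{Re}\,z=0$, one family has trace norm $1$ and the other has operator norm $1$. On the line $\mathrm{Re}\,z=1$, both have Frobenius norm $1$.

Let $K=\tau^{-1/\theta}$, and let $\omega$ be the harmonic measure of $\theta$, a probability measure on the boundary of the strip. Then
\[
[\phi_e,u_{e'}]=\mathrm{Re}\int K^{z-\theta}\,[\phi_e(z),u_{e'}(z)]\,d\omega(z).
\]
The line $\mathrm{Re}\,z=0$ contributes at most $K^{-\theta}=\tau$ in absolute value. The other line contributes $K^{1-\theta}=\tau K$ times the real inner product of the functions $\overline{\phi_e(z)}$ and $K^{z-1}u_{e'}(z)$. Both lie in the unit ball of the matrix-valued $L_2(\omega)$ space on that line.

Apply Lemma~\ref{lem:jl} to these at most $2n^2$ vectors and the origin, with accuracy a small multiple of $1/K$. By polarization, their inner products are preserved up to an additive $1/K$. We get vectors $\alpha_e,\beta_e\in\BR^m$, where $m=O(K^2\log n)=O(\tau^{-q'}\log n)$, such that
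\[
\big|\langle\alpha_e,\beta_{e'}\rangle-[\phi_e,u_{e'}]\big|\le2\tau\qquad(e,e'\in E).
\]
Choose $F:X\to\BR^m$ with $\nabla F=P\beta$. For fixed $e$, the function $e'\mapsto[\phi_e,u_{e'}]$ is the gradient of $x\mapsto[\phi_e,x]$, so $P$ fixes it. Hence
\[
\big|\langle\alpha_e,\nabla F(e')\rangle-[\phi_e,u_{e'}]\big|\le2\Lambda\tau=2\eps .
\]
Give $\BR^m$ the seminorm $\|w\|=\max_e|\langle\alpha_e,w\rangle|$. Since $\max_e|[\phi_e,u_{e'}]|=1$, we have $\|\nabla F(e')\|=1\pm2\eps$ for every $e'$. Passing to the quotient by the kernel of the seminorm gives the required normed space.
\end{proof}

For the lower bound we exhibit exponentially many queries whose distances to the terminals differ noticeably. Section~\ref{sec:complete} shows that this cannot happen in $\ell_p$.

\begin{proof}[Proof of Theorem~\ref{thm:schatten}, part 2]
Let
\[
A=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad B=\begin{pmatrix}0&1\\1&0\end{pmatrix},
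\]
so that $AB=-BA$. Consider tensor products of $n+1$ matrices of size $2\times 2$, with positions numbered $0,\dots,n$. For $1\le i\le n$, the terminal $x_i$ has $A$ in position $i$ and the identity elsewhere. For $S\subset\{1,\dots,n\}$, the query $y_S$ has $B$ in the positions $S\cup\{0\}$ and the identity elsewhere. All these matrices are symmetric involutions.

If $i\in S$, then $x_i$ and $y_S$ anticommute, so $(x_i-y_S)^2=2I$ and their distance is $2^{1/2}d^{1/p}$. If $i\notin S$, then $(x_i-y_S)^2=2I-2x_iy_S$, and $x_iy_S$ is a symmetric involution of trace zero. Half of the singular values of $x_i-y_S$ then equal $2$ and the rest vanish, so the distance is $2^{1-1/p}d^{1/p}$. Rescale all the matrices so that these two distances become $1$ and $\Delta$, in some order.

Let $f$ be a terminal embedding into an $m$-dimensional normed space that multiplies distances to terminals by factors in $[1,D]$. Distinct sets $S,S'$ disagree on some index $i$. One of $f(y_S),f(y_{S'})$ is then within $D$ of $f(x_i)$, and the other is at least $\Delta$ away from it. So the $2^n$ points $f(y_S)$ are at mutual distances at least $\Delta-D$. They all lie within $D\Delta\le2$ of $f(x_1)$. Comparing volumes gives $2^n\le(1+\frac4{\Delta-D})^m$.
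\end{proof}

\end{document}
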